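# Universal approximation property of a random ResNet trained only by reordering its layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation training changes the positions of the initial weights of a network but not their values. Its universal approximation property has been known for functions of one variable and specially arranged weights. We prove it in every dimension for a ResNet with independent uniform weights, even when only the order of the layers may be chosen and every layer must be used once. For depth $L$ and step size $h$ below a fixed constant, the reordered networks approximate every ODENet if and only if $Lh\to\infty$. For ReLU, polynomial depth and one extra coordinate suffice to approximate all norm-bounded ReLU networks of a given size. In contrast, permuting the unscaled output weights of one random hidden layer fails in dimension three and higher.

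## 1. Introduction

Training a neural network normally means changing the values of its weights. Qiu and Suda [14] observed that good classifiers can also be obtained by keeping the initial values and changing only their positions. Consider a residual network (ResNet)

$$
x^{(l)}=x^{(l-1)}+hf_l(x^{(l-1)})\quad(l=1,\dots,L),\qquad x^{(0)}\in\mathbb R^N .
$$

All its layers act on the same space, so it admits a particularly restrictive form of permutation training: each layer is kept intact, and only the order of the layers is chosen. The effect of this order has been examined experimentally in [11, 13, 15].

Cai, Chen and Qiao [3] proved a universal approximation property (UAP) for permutation training of ReLU networks on the interval $[0,1]$. Their weights are equidistant or are drawn at random in pairs, and in the random case the output is also rescaled and shifted. To our knowledge, it has remained open whether permutation alone is universal in higher dimensions, starting from an ordinary independent initialization.

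Other ways of using frozen weights are better understood. One may prune weights [9, 12] (cf. [5] for limitations of pruning neurons), tune normalization layers [6], or apply fixed vector fields for freely chosen amounts of time [2, 4]. Each of these methods can switch off the parts that it does not need, whereas a permutation cannot. The sum $h\sum_l f_l$ is the same for every order and has typical size $h\sqrt L$. It does not vanish under the standard scaling $h=L^{-1/2}$ [10], and it diverges when $h$ is constant.

Our starting point is an idea of Kimura, Matsui and Mizuno [7]. Using Piccinini's averaging theorem, they showed that an ODENet with a single activation function at each time can imitate a sum of such vector fields by switching rapidly among them. They design the fields among which they switch. We sort given random layers into packets whose averages are monomial vector fields, and switch among the packets.

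Two further steps deal with the requirement that every layer be used. First, a commutator produces any polynomial field from a schedule in which every monomial and its negative occur equally often. Second, arbitrarily many surplus layers can be made harmless. We order them so that they first shrink the data and then expand it again, while correcting their own affine errors. Their nonlinear errors are proportional, in expectation, to the current diameter of the data, and so form a geometric series.

In this paper, we show by these means that reordering has UAP exactly when $Lh\to\infty$. The result holds in every dimension, for every hidden width, and for the usual activation functions. We also give a polynomial depth bound for ReLU, and show that the corresponding statement for one hidden layer is false.

Section 2 fixes the model, and Section 3 states the results. Section 4 develops the switching argument for random layers. Section 5 absorbs the surplus layers and proves the approximation theorems. The lower bound for one hidden layer is proved in Appendix A.

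## 2. Reordered ResNet and universal approximation property

We write $|\cdot|$ for the Euclidean norm and the induced operator norm, $B(y,r)$ for a closed ball, and $B_R=B(0,R)$. For a locally Lipschitz map $g:\mathbb R^N\to\mathbb R^N$ with Jacobian $\nabla g$, put

$$
\|g\|_R=\operatorname*{ess\,sup}_{B_R}\max\{|g|,|\nabla g|\},\qquad
\omega(g;y,r)=\operatorname*{ess\,sup}_{x,x'\in B(y,r)}|\nabla g(x)-\nabla g(x')| .
$$

The $C^j$ norm is the largest of the sup-norms of the derivatives of orders $0,\dots,j$. Let $\mathcal P_q$ be the set of polynomial vector fields of degree at most $q$ whose coefficients all lie in $[-1,1]$. Outside the appendix, $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise.

Fix $N,m\ge1$ and $\bar\beta,\bar\gamma>0$. We assume that the activation function $\sigma$ satisfies the following two conditions:

- $\sigma$ is a primitive of a function $\sigma'$ of finite total variation on $\mathbb R$;
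- $\sigma$ is not a polynomial on $(-\bar\gamma,\bar\gamma)$.

Examples are ReLU, leaky ReLU, tanh, the sigmoid, softplus, GELU and SiLU. We write $\boldsymbol\sigma$ for its componentwise action.

**Definition 2.1 (Reordered ResNet).** A *random layer* with step $h>0$ is a map

$$
\Phi=\mathrm{id}+hf,\qquad f(x)=\alpha\,\boldsymbol\sigma(\beta x+\gamma).
$$

The entries of $\alpha\in\mathbb R^{N\times m}$, $\beta\in\mathbb R^{m\times N}$ and $\gamma\in\mathbb R^m$ are independent and uniform on $[-1,1]$, $[-\bar\beta,\bar\beta]$ and $[-\bar\gamma,\bar\gamma]$, respectively. For independent random layers $\Phi_1,\dots,\Phi_L$ and a permutation $\pi$ of $\{1,\dots,L\}$, we put

$$
S_\pi=\Phi_{\pi(L)}\circ\cdots\circ\Phi_{\pi(1)} .
$$

**Definition 2.2 (ODENet).** Let $\mathcal F$ be the set of continuous maps $F:\mathbb R^N\times[0,1]\to\mathbb R^N$ that are Lipschitz in $x$, uniformly in time, with constant $\mathrm{Lip}(F)$. The ODENet $S_F$ is the map $x(0)\mapsto x(1)$ defined by $x'(s)=F(x(s),s)$.

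**Definition 2.3 (UAP by reordering).** A sequence of steps $(h_L)$ has *UAP by reordering* if, for every compact $D\subset\mathbb R^N$ and every $F\in\mathcal F$, the network of depth $L$ and step $h_L$ satisfies

$$
\min_\pi\|S_\pi-S_F\|_{C^0(D)}\to0\quad\text{in probability as }L\to\infty .
$$

## 3. Main theorems

**Theorem 3.1 (UAP by reordering).** There exists $h_0>0$, depending only on $N,m,\sigma,\bar\beta,\bar\gamma$, such that a sequence $(h_L)\subset(0,h_0]$ has UAP by reordering if and only if $Lh_L\to\infty$.

**Corollary 3.2.** Let $N=N_1+N_2$, $h_L\le h_0$ and $Lh_L\to\infty$. For every compact $D\subset\mathbb R^{N_1}$ and every $g\in C^0(D;\mathbb R^{N_2})$,

$$
\min_\pi\max_{y\in D}|S_\pi(y,0)-(y,g(y))|\to0\quad\text{in probability}.
$$

To see this, approximate $g$ by a globally Lipschitz map $\tilde g$ and apply Theorem 3.1 to the field $(0,\tilde g(y))$.

**Remark 3.3.** The constant $h_0$ is independent of the target and of the accuracy. Thus Theorem 3.1 covers constant steps as well as $h=L^{-b}$ for every $0<b<1$. It also holds for the layers $\alpha\odot\boldsymbol\sigma(\beta x+\gamma)$ of [7], in which $m=N$ and $\alpha$ is diagonal. The only change is to use the $i$-th neuron instead of the first in Lemma 4.3.

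The next proposition gives the necessity in Theorem 3.1 and shows that the class of targets cannot be enlarged beyond its closure.

**Proposition 3.4.** Suppose that all layers satisfy $|f(0)|\le\Lambda$ and $\mathrm{Lip}(f)\le\Lambda$, and that $h\Lambda\le1/2$. Then every $S_\pi$ is an ODENet, and $|S_\pi(0)|\le e^{\Lambda Lh}$. In particular, UAP by reordering fails unless $Lh_L\to\infty$.

*Proof.* The maps $\mathrm{id}+shf$, $0\le s\le1$, are uniformly bi-Lipschitz homeomorphisms. They form the flow of $hf\circ(\mathrm{id}+shf)^{-1}\in\mathcal F$. Concatenating these flows, with time changes whose speed vanishes at the junctions, shows that $S_\pi$ is an ODENet.

The bound follows from $1+|\Phi(x)|\le(1+h\Lambda)(1+|x|)$. If $Lh_L$ is bounded along a subsequence, a sufficiently long translation is therefore not approximated at $0$. ∎

By the *ReLU setting* we mean $\sigma(s)=\max\{s,0\}$, $N\ge2$, $\bar\beta=N^{-1/2}$ and $\bar\gamma=10$. Let $\mathcal N_\ell$ be the set of networks

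$$
G=A_\ell\circ\boldsymbol\sigma\circ\cdots\circ\boldsymbol\sigma\circ A_1,\qquad A_j(y)=W_jy+b_j,
$$

on $\mathbb R^{N-1}$ such that $|W_j|\le1$ and, for every network input of norm at most $1$, the output of each $A_j$ has norm at most $1$.

**Theorem 3.5 (Polynomial depth).** In the ReLU setting, let $\epsilon,\delta\in(0,1/3]$ and

$$
Q=\bigl(Nm\ell\,\epsilon^{-1}\log(1/\delta)\bigr)^C,
$$

where $C$ is a sufficiently large absolute constant. If $h\le1/Q$ and $Lh\ge Q$, then with probability at least $1-\delta$,

$$
\sup_{G\in\mathcal N_\ell}\ \min_\pi\ \max_{|y|\le1}|S_\pi(y,0)-(G(y),0)|\le\epsilon .
$$

For $h=L^{-1/2}$, every depth $L\ge Q^2$ is sufficient. We have not optimized the exponent $C$, and our proof gives a large one.

Finally, we consider one hidden layer whose output weights are permuted.

**Theorem 3.6 (Failure for one hidden layer).** Let $N\ge2$ and let $\sigma$ be ReLU. Let $a_l$, $w_l$, $b_l$ be independent and uniform on $[-1,1]$, $[-\bar\beta,\bar\beta]^N$, $[-\bar\gamma,\bar\gamma]$. For every $\delta\in(0,1)$ there exists $c>0$ such that, for all large $L$, with probability at least $1-\delta$,

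$$
\min_\pi\max_{x\in B_1}\Bigl|h\sum_{l=1}^La_{\pi(l)}\sigma(w_l\cdot x+b_l)\Bigr|\ge c\,h\,L^{\frac12-\frac3{2N}} .
$$

For constant $h$ and $N\ge3$, these networks do not even approximate the zero function as $L\to\infty$.

## 4. Preliminary results

All layers below satisfy $\mathrm{Lip}(hf)\le1/2$. Their compositions are bi-Lipschitz homeomorphisms, so they preserve null sets and the chain rule holds almost everywhere.

**Lemma 4.1.** For $R\ge1$ there exists $\Lambda\ge1$ such that $|f|\le\Lambda$ on $B_{R+4}$, $\mathrm{Lip}(f)\le\Lambda$ on $\mathbb R^N$, and

$$
\mathbb E[\omega(f;y,r)\mid\alpha,\beta]\le\Lambda r\qquad(y\in\mathbb R^N,\ r>0).\tag{4.1}
$$

Let $\Psi$ be the composition, in a fixed order, of $j$ independent layers whose laws have densities at most $2$ with respect to the law in Definition 2.1. Then

$$
\mathbb E\,\omega(\Psi;y,r)\le e^{4jh\Lambda}r.\tag{4.2}
$$

In the ReLU setting with $R=4$, one can take $\Lambda=Cm\sqrt N$.

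*Proof.* Let $a_i$ be the columns of $\alpha$ and $w_i$ the rows of $\beta$. Then

$$
\nabla f(x)=\sum_{i=1}^m\sigma'(w_i\cdot x+\gamma_i)\,a_iw_i^\top .
$$

The deterministic bounds follow because the weights and $\sigma'$ are bounded. On $B(y,r)$, the argument of $\sigma'$ ranges over an interval of length $2r|w_i|$. By Fubini's theorem, the variation of $\sigma'$ on this interval has mean at most $r|w_i|\,\mathrm{TV}(\sigma')/\bar\gamma$ with respect to $\gamma_i$. This proves (4.1) and the last assertion.

Put $\mu=jh\Lambda$, and let $y_i$ be the image of $y$ under the first $i$ layers. These layers map $B(y,r)$ into $B(y_i,e^\mu r)$. Telescoping the product of the Jacobians gives

$$
\omega(\Psi;y,r)\le e^\mu h\sum_{i=1}^j\omega(f_i;y_{i-1},e^\mu r).
$$

Since $y_{i-1}$ is independent of $f_i$, the expectation is at most $2\mu e^{2\mu}r\le e^{4\mu}r$. ∎

At any fixed point, the displayed formula for $\nabla f$ is almost surely valid and continuous. Hence (4.1) also gives $\mathbb E|\nabla f(x)-\nabla f(y)|\le\Lambda|x-y|$.

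The next lemma is a discrete form of the switching principle used in [7]. We need it for Jacobians as well as for values.

**Lemma 4.2 (Switching).** Let $\Psi$ be the composition of bi-Lipschitz homeomorphisms $\mathrm{id}+g_1,\dots,\mathrm{id}+g_j$.

(i) Suppose that $\sum_i\|g_i\|_{R+1}\le a\le1$. Put $a'=\sum_i\operatorname{ess\,sup}_{B_{R+1}}|\nabla g_i|$ and $\mathcal E=\Psi-\mathrm{id}-\sum_ig_i$. Then, for almost every $x\in B_R$,

$$
|\mathcal E(x)|\le aa',\qquad|\nabla\mathcal E(x)|\le aa'+\sum_i\omega(g_i;x,a).
$$

(ii) For smooth fields $u_i$, put $e=\sum_i\|g_i-u_i\|_{R+1}$ and $b=\sum_i\|u_i\|_{C^2(B_{R+1})}$. Let $b'$ be the latter sum restricted to the nonconstant $u_i$. If $b+e\le1$, then

$$
\Bigl\|\Psi-\mathrm{id}-\sum_iu_i\Bigr\|_R\le3bb'+7e .
$$

*Proof.* (i) The successive images $x_0=x,x_1,\dots,x_j$ lie in $B(x,a)$, and $\Psi(x)-x=\sum_ig_i(x_{i-1})$. This gives the first bound. The product of the matrices $I+\nabla g_i(x_{i-1})$ differs from $I+\sum_i\nabla g_i(x_{i-1})$ by at most $\exp(a')-1-a'\le aa'$. Replacing each $x_{i-1}$ by $x$ gives the second bound.

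(ii) Apply (i) with $a=b+e$ and $a'\le b'+e$. Then $aa'\le bb'+2e$ and $\sum_i\omega(g_i;x,a)\le2ab'+2e\le2bb'+4e$. Replacing the $g_i$ by the $u_i$ costs another $e$. ∎

For the rest of this section, fix $q\ge1$ and $R\ge1$, and take $\Lambda$ from Lemma 4.1. Define

$$
\mathcal V=\{\pm x^\nu e_i:\ |\nu|\le q+1,\ 1\le i\le N\},\qquad J=\#\mathcal V,\qquad H=J+\sum_{u\in\mathcal V}\|u\|_{C^3(B_{R+3})}.
$$

The following lemma combines the differentiation argument of [8] with Legendre polynomials, which were used for random features in [16].

**Lemma 4.3.** For every $\zeta>0$ there exist $\kappa\in(0,1]$ and functions $\phi_u(\alpha,\beta,\gamma)$, $u\in\mathcal V$, such that

$$
|\phi_u|\le1,\qquad\phi_{-u}=-\phi_u,\qquad\mathbb E\phi_u=0,\qquad\|\mathbb E[\phi_uf]-\kappa u\|_{R+3}\le\kappa\zeta .
$$

In the ReLU setting with $R=4$ and $q\le3$, one can take $\kappa=N^{-2}/C$.

*Proof.* Let $u=x^\nu e_i$ and $j=|\nu|$. Let $P_\nu$ be the product of the Legendre polynomials of degrees $\nu_1,\dots,\nu_N$, extended by zero outside $[-1,1]^N$. Then $|P_\nu|\le1$. If $U$ is uniform on this cube, orthogonality gives

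$$
\mathbb E[P_\nu(U)(U\cdot x)^k]=0\quad(k<j),\qquad\mathbb E[P_\nu(U)(U\cdot x)^j]=c_\nu x^\nu,\tag{4.3}
$$

where $c_\nu>0$ depends only on the nonzero entries of $\nu$.

For $0<\lambda\le\bar\beta$ and a function $\psi$ with $|\psi|\le1$, set

$$
\phi_u=\alpha_{i1}P_\nu(w_1/\lambda)\psi(\gamma_1),\qquad\sigma_\psi(s)=\mathbb E[\psi(\gamma_1)\sigma(s+\gamma_1)].
$$

The entries of $\alpha$ are independent and centered, so $\mathbb E\phi_u=0$ and

$$
\mathbb E[\phi_uf(x)]=\tfrac13(\lambda/\bar\beta)^N\,\mathbb E[P_\nu(U)\sigma_\psi(\lambda U\cdot x)]\,e_i.\tag{4.4}
$$

The distribution $\sigma^{(j)}$ is not zero on $(-\bar\gamma,\bar\gamma)$. We can therefore choose $\psi\in C_0^\infty(-\bar\gamma,\bar\gamma)$ with $\sigma_\psi^{(j)}(0)>0$. The function $\sigma_\psi$ is smooth. By Taylor's formula and (4.3), the right side of (4.4) is a positive multiple of $u+r_\lambda$, where $\|r_\lambda\|_{R+3}\to0$ as $\lambda\to0$. Take $\lambda$ small, scale the finitely many $\phi_u$ down to a common multiple $\kappa\le1$, and put $\phi_{-u}=-\phi_u$.

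In the ReLU setting, take $\lambda=N^{-1/2}$, so that $|\lambda U\cdot x|\le7$ on $B_7$. Choose

$$
\psi=1_{[9,10]}-1_{[8,9)}\ \ (j=0),\qquad\psi=1_{[8,10]}\ \ (j=1),\qquad\psi(s)=(-s/10)^{j-2}\ \ (j\ge2).
$$

On $[-7,7]$, the function $\sigma_\psi$ is a polynomial of degree $j$ with positive leading coefficient. For $j\ge2$ this follows from $\sigma_\psi''(s)=\psi(-s)/20$, and for $j\le1$ from direct integration. Hence (4.4) equals $c'_\nu N^{-j/2}u$ on $B_7$, where $j\le4$ and $c'_\nu\ge1/C$. ∎

Given such functions, we attach to each layer, independently, a random *label*, which equals $u\in\mathcal V$ with probability $(1+\phi_u)/J$. These probabilities sum to $1$. Conditionally on the labels, the layers are independent and have densities $1+\phi_u\le2$. Selecting random neurons according to their output weights also appears in [9, Section 3].

**Definition 4.4.** A finite set of layers is *$(t,\eta)$-programmable* (for $q$ and $R$) if, for each $v\in\mathcal P_q$, some composition $\Psi_v$ that uses each of its layers exactly once satisfies

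$$
\|\Psi_v-\mathrm{id}-tv\|_R\le t\eta .
$$

**Theorem 4.5.** For $0<\eta\le1/100$ there exist $t,a\in(0,\eta]$, $n\in\mathbb N$ and a labelling rule as above with the following properties. Let $h\le a/\Lambda$, and call $k=\lfloor a/(h\Lambda)\rfloor$ independent labelled layers a *group*.

(i) A group is *good*, in the sense defined in the proof, except with probability at most

$$
P(h)=6JN^2\Bigl(\frac{3(R+3)}a\Bigr)^N\exp\Bigl(-\frac{a^3}{2N^2\Lambda h}\Bigr).
$$

(ii) Any $n$ good groups together form a $(t,\eta)$-programmable set. The order defining $\Psi_v$ depends only on $v$ and the labels, and is defined whether or not the groups are good.

(iii) In the ReLU setting with $R=4$ and $q\le3$, the numbers $1/t$, $1/a$ and $n$ are at most $(Nm/\eta)^C$.

*Proof.* Let $s_0=c\eta/H^2$ with a small absolute constant $c>0$. Apply Lemma 4.3 with $\zeta=s_0^3/2$, and put

$$
t=s_0^3,\qquad a=\frac{\kappa s_0^4}{36J\Lambda},\qquad\tau_0=\frac{a\kappa}{J\Lambda},\qquad n=\Bigl\lceil\frac{2s_0}{\tau_0}\Bigr\rceil .
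$$

In the case of (iii) we have $J,H\le CN^5$, which proves (iii). Put $\tau=hk\kappa/J$ and $s=n\tau$. Then

$$
\tau_0/2\le\tau\le\tau_0\le s_0^4,\qquad s_0\le s\le3s_0 .
$$

*Step 1: packets.* The *packet* $\Pi_u$ of a group is the composition, in their original order, of its layers with label $u$. Let $\Sigma_u$ be the sum of $hf_l$ over these layers. Since $\mathbb Ef=0$, we have $\mathbb E\Sigma_u=(hk/J)\,\mathbb E[\phi_uf]$, and hence

$$
\|\mathbb E\Sigma_u-\tau u\|_{R+3}\le\tau s_0^3/2 .
$$

Choose an $a$-net of $B_{R+3}$ with at most $(3(R+3)/a)^N$ points. We call the group good if, for all net points $y$ and all $u\in\mathcal V$,

$$
|(\Sigma_u-\mathbb E\Sigma_u)(y)|\le a^2,\qquad|\nabla(\Sigma_u-\mathbb E\Sigma_u)(y)|\le a^2,\qquad h\sum_l\omega(f_l;y,2a)\le3a^2 .
$$

By (4.1), the last sum has mean at most $2a^2$. Each scalar entry in these conditions is a sum of $k$ independent variables, each lying in an interval of length $2h\Lambda$. Hoeffding's inequality with deviation $a^2/N$ and a union bound give (i).

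Let the group be good, let $x\in B_{R+3}$, and let $y$ be a net point with $|x-y|\le a$. By Lemma 4.2(i), the value and the Jacobian of $\Pi_u-\mathrm{id}-\Sigma_u$ at $x$ are at most $4a^2$. Passing from $x$ to $y$ changes the value and the Jacobian of $\Sigma_u$ by at most $3a^2$, and those of $\mathbb E\Sigma_u$ by at most $a^2$. These bounds hold for almost every $x$. Therefore

$$
\|\Pi_u-\mathrm{id}-\tau u\|_{R+3}\le9a^2+\tau s_0^3/2\le\tau s^3.\tag{4.5}
$$

*Step 2: a schedule that uses every packet.* From $n$ good groups we obtain $n$ packets of each label. We arrange them in a commutator, a classical device of control theory.

For $v\in\mathcal P_q$, let $V$ be the primitive of $(s_0/s)^3v$ in $x_1$ that vanishes on $x_1=0$. Write $V=\sum_{u\in\mathcal V}c_uu$ with $c_u\in[0,1]$ and $c_uc_{-u}=0$. Note that $c_{\pm e_1}=0$. Put $n_u=\lfloor c_usn\rfloor$, and form five compositions:

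- $X_\pm$ consists of all $n$ packets with label $\pm e_1$.
- $Y_\pm$ consists of $n_u$ packets with label $\pm u$, for each $u$.
- $Z$ consists of the remaining packets, arranged in consecutive pairs with opposite labels.

This is possible because $Y_+$ and $Y_-$ together use $n_u+n_{-u}\le n$ packets of each of the labels $u$ and $-u$.

We apply Lemma 4.2(ii) and (4.5). For $X_\pm$ we have $b'=0$ and $e\le s^4$. For $Y_\pm$ we have $b\le Hs^2$ and $e\le Js^5$, and rounding the $n_u$ costs at most $H\tau$. A pair with labels $\pm u$ differs from the identity by $O(\tau^2\|u\|_{C^2}^2+\tau s^3)$ in $\|\cdot\|_{R+2}$. These errors sum to $O(H^2s^4)$, and a further application with $u_i=0$ handles $Z$. Thus, in $\|\cdot\|_{R+1}$,

$$
X_\pm=\mathrm{id}\pm se_1+O(H^2s^4),\qquad Y_\pm=\mathrm{id}\pm s^2V+O(H^2s^4),\qquad Z=\mathrm{id}+O(H^2s^4).
$$

Set $\Psi_v=Z\circ Y_-\circ X_-\circ Y_+\circ X_+$. For $x\in B_R$, the map $Y_+$ is evaluated at $x+se_1+O(H^2s^4)$, and $Y_-$ is evaluated at $x+O(Hs^2)$. All five arguments lie in $B_{R+1}$. Adding the displacements and multiplying the Jacobians, we obtain, in $\|\cdot\|_R$,

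$$
\Psi_v=\mathrm{id}+s^2\bigl(V(\cdot+se_1)-V\bigr)+O(H^2s^4)=\mathrm{id}+s^3\partial_1V+O(H^2s^4).
$$

Here $s^3\partial_1V=tv$, and the error is at most $t\eta$ if $c$ is small enough. ∎

## 5. Proofs of the main theorems

By Proposition 3.4, only the sufficiency in Theorem 3.1 remains. We construct $S_\pi=\Psi\circ\Theta$, where $\Theta$ contains all surplus layers and is close to the identity, and $\Psi$ approximates the target. The labels are auxiliary: the event that a suitable permutation exists depends only on the layers.

Apply Theorem 4.5 with $q=1$, $R=4$ and $\eta=1/100$, and denote the resulting quantities by $t_0,a_0,n_0,k_0,\Lambda_0,P_0$. Put

$$
p=\frac{t_0}{16n_0},\qquad\Gamma=\frac{e^{4n_0}}p,
$$

and let $h_0$ be the largest $h\le a_0/\Lambda_0$ with $P_0(h)\le p$. This is the constant of Theorem 3.1. For $h\le h_0$, we declare additional groups bad by independent coin tosses, so that each of these groups is bad with probability exactly $p$.

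### 5.1 Proof of $\|\Theta-\mathrm{id}\|_{C^0(B_\rho)}\le\epsilon$

The following lemma has no upper bound on the number of layers to be absorbed. Its summation of errors is in the spirit of bounded distortion estimates for contractions.

**Lemma 5.1.** Let $h\le h_0$, $\rho\ge1$, $\epsilon,\delta\in(0,1)$, and

$$
T=2\log\frac{600\rho^2\Gamma}{t_0\epsilon\delta},\qquad0<t\le\eta\le\frac\epsilon{100\rho T}.\tag{5.1}
$$

Suppose that we are given the following layers:

(a) $2\lceil T/t\rceil$ fixed *fine sets*, each $(t,\eta)$-programmable for some $q\ge1$ and $R\ge4\rho$;

(b) $n_s$ *spare layers* of step $h$, with fixed admissible $\alpha,\beta$ and independent uniform biases;

(c) $L'$ further independent random layers of step $h$, where

$$
p\lfloor hL'\rfloor\ge n_0+n_s+3\log(1/\delta).\tag{5.2}
$$

Then, with probability at least $1-2\delta$, some composition $\Theta$ that uses each of these layers exactly once satisfies $|\Theta(x)-x|\le\epsilon$ on $B_\rho$.

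*Proof.* *Step 1: the schedule.* Divide the layers in (c) into $M=\lfloor L'/k_0\rfloor\ge\lfloor hL'\rfloor$ groups and one remainder. By Chernoff's bound, at most $2pM$ groups are bad, except with probability $e^{-pM/3}\le\delta$. We condition on which groups are bad and assume this bound.

Combine the good groups, $n_0$ at a time, into *coarse sets*. These are $(t_0,1/100)$-programmable, and there are at least $M/(2n_0)$ of them. Each bad group, each unused good group, the remainder and each spare layer is called a *passive set*. There are at most $2pM+n_0+n_s\le3pM$ passive sets. The composition $\Psi$ of a passive set, in its original order, satisfies

$$
\|\Psi-\mathrm{id}\|_1\le e^{a_0}-1\le1/90.\tag{5.3}
$$

We apply half of the fine sets, then all coarse sets, and then the other half of the fine sets. Each passive set is inserted immediately before its own run of $\lceil1/t_0\rceil$ coarse sets. There is enough room, since $3pM\cdot2/t_0\le M/(2n_0)$.

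We give the rate $\mu=-1/2$ to the first half of the fine sets and to the first half of the coarse sets, and $\mu=1/2$ to the second halves. If the number of coarse sets is odd, the middle one has rate $0$. A scale $r$ starts at $1$. A programmable set with step $t'$ multiplies it by $e^{\mu t'}$, and a passive set leaves it unchanged. Thus $r\le1$ throughout, $r\le e^{-T/2}$ at all coarse and passive sets, and $r=1$ at the end. Summing the geometric series, we have

$$
\sum_{\text{coarse, passive}}r\le\frac{4e^{-T/2}}{1-e^{-t_0/2}}\le\frac{10e^{-T/2}}{t_0}.\tag{5.4}
$$

*Step 2: correction of the affine part.* We follow an affine approximation $x\mapsto z+rEx$ of the composition built so far, starting from $z=0$ and $E=I$. When the next set is applied as a map $\Psi$, let $A$ be the mean of $\nabla\Psi$ over $B(z,3\rho r)$, and define

$$
z'=\Psi(z),\qquad r'E'=ArE,\qquad\omega=\omega(\Psi;z,3\rho r),
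$$

where $r'$ is the new scale. We show inductively that $d=|z|+|E-I|\le1/5$. Under this bound, $B(z,3\rho r)$ lies in $B_{4\rho}$, and in $B_1$ at coarse and passive sets.

For a $(t',\eta')$-programmable set of rate $\mu$, we choose $\Psi=\Psi_v$ with

$$
v(x)=-z+K(x-z),\qquad K=\frac{e^{\mu t'}-1}{t'}I+e^{\mu t'}(E^{-1}-I).
$$

Since $t'\le1/100$ and $|E^{-1}-I|\le1/4$, we have $|K|\le1$ and $|v(0)|\le2/5$, so $v\in\mathcal P_1$. Moreover,

$$
|z'-(1-t')z|\le t'\eta',\qquad|A-I-t'K|\le t'\eta',\qquad e^{-\mu t'}(I+t'K)E=I+(1-t')(E-I).
$$

It follows that

$$
d'\le(1-t')d+3t'\eta'.\tag{5.5}
$$

For a passive set, (5.3) gives $d'\le d+1/40$. Between two passive sets, (5.5) multiplies $(d-3/100)_+$ by at most $e^{-1}$. Hence, at all times,

$$
d\le\frac3{100}+\frac1{40(1-e^{-1})}<\frac15,
$$

which closes the induction. Applying (5.5) to the last fine sets gives $d\le e^{-T}+3\eta$ at the end.

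*Step 3: the sum of the nonlinear errors.* At a fine set, $\omega\le2t\eta$, because $v$ is affine. The fine sets therefore contribute at most $4(T+t)\eta\le\epsilon/(20\rho)$ to $\sum\omega$.

At a coarse or passive set, condition also on all layers and labels used earlier. Then $z$, $r$ and, for a coarse set, $v$ are fixed. The labelled layers of the present set have their original law conditioned on an event of probability at least $p$; for a coarse set this probability is $(1-p)^{n_0}\ge1/2$.

Under the original law, we may condition on the labels. This fixes the order, by Theorem 4.5(ii), and (4.2) applies with $jh\Lambda_0\le n_0$. For a spare layer we use (4.1) instead. In all cases, the conditional mean of $\omega$ is at most $3\rho r\Gamma$.

By (5.4) and (5.1), the contribution of these sets to $\sum\omega$ has mean at most $\epsilon\delta/(20\rho)$. By Markov's inequality, except with probability $\delta$,

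$$
\sum_{\text{all sets}}\omega\le\frac\epsilon{10\rho}.\tag{5.6}
$$

*Step 4: the final estimate.* For $x\in B_\rho$, write its current image as $z+rE(x+g)$, where initially $g=0$. If $|g|\le1$, this image lies in $B(z,3\rho r)$. On that ball,

$$
|\Psi(y)-z'-A(y-z)|\le3\rho r\omega .
$$

Hence $|g'-g|\le3\rho r\omega\,|(r'E')^{-1}|\le4\rho\omega$. By (5.6) and induction, $|g|\le2\epsilon/5$ throughout. At the end $r=1$, and so

$$
|\Theta(x)-x|\le\rho d+\tfrac65|g|\le\rho(e^{-T}+3\eta)+\tfrac{12}{25}\epsilon\le\epsilon .\qquad∎
$$

### 5.2 Proof of $\|\Psi\circ\Theta-S_F\|_{C^0(D)}\le\epsilon$

Let $F\in\mathcal F$, $D\subset B_\rho$ with $\rho\ge1$, and $\epsilon,\delta\in(0,1)$. Put $\epsilon_1=\epsilon e^{-\mathrm{Lip}(F)}/4$. Choose $R\ge4\rho$ such that all trajectories $x(s)$ of $F$ starting in $B_\rho$ stay in $B_{R-1}$. Let $\varpi$ be a common modulus of continuity of the functions $s\mapsto F(x(s),s)$.

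By the Weierstrass theorem, there is a polynomial $\tilde F$ with $|\tilde F-F|\le\epsilon_1$ on $B_R\times[0,1]$. Choose $q\ge1$ and $M_F\ge1$ such that $\tilde F(\cdot,s)/M_F\in\mathcal P_q$ for all $s\in[0,1]$. Define $T$ by (5.1) with $\epsilon_1$ in place of $\epsilon$. Take $\eta$ so small that

$$
\eta\le\frac{\epsilon_1}{100\rho T},\qquad2M_F\eta\le\epsilon_1,\qquad\varpi(\eta)\le\epsilon_1 .
$$

Let $t,a,n,\Lambda,P$ be given by Theorem 4.5 for these $q,R,\eta$. None of these choices depends on $L$ or $h$.

Suppose that $|\Theta(x)-x|\le\epsilon_1$ on $B_\rho$, and that $j=\lceil M_F/t\rceil$ further $(t,\eta)$-programmable sets are available. We order them according to the fields

$$
v_i=\frac{\tilde F(\cdot,i/j)}{jt}\in\mathcal P_q\qquad(i=0,\dots,j-1),
$$

and call their composition $\Psi$. Let $\mathcal E_i$ be the distance between $x(i/j)$ and the image of $\Theta(x(0))$ under the first $i$ sets. As long as $\mathcal E_i\le1$, this image lies in $B_R$, and

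$$
\mathcal E_{i+1}\le\Bigl(1+\frac{\mathrm{Lip}(F)}j\Bigr)\mathcal E_i+\frac{\epsilon_1+\varpi(1/j)}j+t\eta .
$$

We have $\mathcal E_0\le\epsilon_1$, $1/j\le\eta$ and $jt\le2M_F$. By induction, $\mathcal E_i\le4\epsilon_1e^{\mathrm{Lip}(F)}=\epsilon$ for all $i\le j$, which is the required bound.

### 5.3 Completion of the proof of Theorem 3.1

It remains to supply $n_*=2\lceil T/t\rceil+j$ programmable sets and to check (5.2). Choose $0<h_1\le\min\{h_0,a/\Lambda\}$ with $n_*nP(h_1)\le\delta$. Write $h=h_L$.

Suppose first that $h\le h_1$. The first $n_*n$ groups contain at most $n_*n/h$ layers. With probability at least $1-\delta$, they are all good and form the required sets. The remaining $L'$ layers are independent of them, and $hL'\ge hL-n_*n$. Thus (5.2) holds with $n_s=0$ once $hL$ is large.

Suppose next that $h_1<h\le h_0$. Call a layer *small* if every entry of $\alpha$ has modulus at most $h_1/h$. This event has probability at least $(h_1/h_0)^{Nm}$, and conditionally on it the layer has exactly the law of a random layer with step $h_1$. Hence there is $L_1$, independent of $h$ and $L$, such that with probability at least $1-\delta$ the first $L_1$ layers contain enough small ones to form $n_*n$ groups of step $h_1$.

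We form these groups from the earliest small layers. They are all good except with probability $\delta$. The other layers among the first $L_1$ are taken as spare layers. The selection did not involve the biases, so after conditioning on the selected layers and on all $\alpha,\beta$ among the first $L_1$ layers, assumption (b) holds with $n_s\le L_1$. With $L'=L-L_1$, condition (5.2) again holds once $hL$ is large.

In both cases, Lemma 5.1 and Section 5.2 give a permutation with $\|S_\pi-S_F\|_{C^0(D)}\le\epsilon$, with probability at least $1-4\delta$, for all large $L$. Since $\epsilon$ and $\delta$ are arbitrary, Theorem 3.1 follows. ∎

### 5.4 Proof of Theorem 3.5

We write the target as a composition of at most $\ell N$ *gates* of the form $\hat G(y,x_N)=(G_0(y),0)$. Here $G_0$ is either one of the maps $A_j$ or ReLU applied to a single coordinate. Every gate is $1$-Lipschitz, and the definition of $\mathcal N_\ell$ implies $|b_j|\le2$.

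**Lemma 5.2.** Let $0<\xi\le1/4$ and $\theta=\log(1/\xi)$. For every gate $\hat G$ there are four fields in $\mathcal P_3$, with $\|\cdot\|_4$-norms at most $C$, and four durations in $[1,4\theta]$, with the following property. If $|x|\le3/2$ and $|\hat G(x)|\le3/2$, the concatenated trajectory from $x$ stays in $B_3$ and ends within $6\xi$ of $\hat G(x)$. The durations depend only on $\xi$ and on the type of the gate.

*Proof.* Let $G_0(y)=Wy+b$. Take a singular value decomposition $W\oplus0=U\Sigma U'$. One singular value is zero, so we may assume that $U,U'\in SO(N)$. Each rotation is the time-$\pi$ flow of a skew-symmetric matrix of norm at most $1$. Raise the diagonal entries of $\Sigma$ that are below $\xi$ to $\xi$. The resulting matrix is the time-$\theta$ flow of a diagonal matrix with entries in $[-1,0]$. Finally, the translation is the time-$2$ flow of $b/2$. The linear flows do not increase the norm, the translation follows a segment, and the final error is at most $3\xi/2$.

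For ReLU in coordinate $i$, we use the following flows in order, keeping all other coordinates fixed:

$$
\begin{aligned}
x_N'&=x_i-x_N&&\text{for time }\theta,\\
x_N'&=x_N-x_N^3&&\text{for time }2\theta,\\
x_i'&=-\tfrac12(1-x_N)^2x_i&&\text{for time }2\theta,\\
x_N'&=-x_N&&\text{for time }\theta .
\end{aligned}
$$

Throughout, $|y|\le3/2$ and $|x_N|\le3/2$. After the first flow, $|x_N-x_i|\le3\xi$. The second flow preserves the sign of $x_N$ and, if $x_N\ne0$, multiplies $x_N^{-2}-1$ by $\xi^4$. After it, we thus have $|x_N-1|\le\xi^2$ if $x_i\ge4\xi$, and $x_N<0$ if $x_i\le-4\xi$.

The third flow multiplies $x_i$ by $\xi^{(1-x_N)^2}\in(0,1]$. This factor is at least $1-\xi$ in the first case and at most $\xi$ in the second. In all cases, including $|x_i|<4\xi$, the result is within $4\xi$ of $\sigma(x_i)$. The last flow leaves $|x_N|\le3\xi/2$. ∎

*Proof of Theorem 3.5.* Take $q=3$, $R=4$, $\rho=1$ and $\xi=\epsilon/(14\ell N)$. We replace a flow of a field $v$ for time $\theta'$ in Lemma 5.2 by $j=\lceil\theta'/t\rceil$ programmable sets, each ordered according to $\theta'v/(jt)\in\mathcal P_3$.

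Since $t\le\eta$, the distance from the exact trajectory satisfies $\mathcal E_{i+1}\le(1+Ct)\mathcal E_i+Ct\eta$ as long as $\mathcal E_i\le1$. A gate uses at most $C\theta/t$ sets, so its additional error is at most $\eta\xi^{-C_1}$ for an absolute constant $C_1$. Define $T$ by (5.1) with $(\epsilon/2,\delta/3)$ in place of $(\epsilon,\delta)$, and choose

$$
\eta=\min\Bigl\{\xi^{C_1+1},\ \frac\epsilon{200T}\Bigr\}.
$$

Each gate is then realized with error at most $7\xi$.

Place the map $\Theta$ of Lemma 5.1 before the gates. The gates are $1$-Lipschitz, so the errors add up to at most $\epsilon/2+7\ell N\xi=\epsilon$. The exact states have norm at most $1$ and $\epsilon<1/2$, so the hypotheses of Lemma 5.2 hold inductively.

The total number $n_*$ of $(t,\eta)$-programmable sets does not depend on $G$. Neither do the event that their groups are good and the event of Lemma 5.1. The conclusion therefore holds for all $G\in\mathcal N_\ell$ simultaneously, with probability at least $1-\delta$, provided that

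$$
h\le\min\Bigl\{h_0,\frac a\Lambda\Bigr\},\qquad n_*nP(h)\le\frac\delta3,\qquad hL\ge n_*n+1+\frac{n_0+3\log(3/\delta)}p.\tag{5.7}
$$

By Theorem 4.5, the numbers $1/t_0$, $n_0$, $1/p$, $1/h_0$ and $\log\Gamma$ are at most $(Nm)^C$. Consequently $T$, $1/\eta$, $1/t$, $1/a$, $n$ and $n_*$ are bounded by polynomials in $N$, $m$, $\ell$, $1/\epsilon$ and $\log(1/\delta)$. By the formula for $P(h)$, all conditions in (5.7) follow from $h\le1/Q$ and $hL\ge Q$. ∎

## Appendix A. Proof of Theorem 3.6

The exponent corresponds to the zonotope lower bound of Bourgain, Lindenstrauss and Milman [1], and we use a Fourier argument of the kind familiar from discrepancy theory. Constants may now depend on $N,\bar\beta,\bar\gamma$. We may take $h=1$. Let $g$ be the network, and let $H_l$ be the hyperplane $w_l\cdot x+b_l=0$.

Choose a smooth radial function $\chi$, supported in the interior of $B_1$, with $\chi=1$ on $B_{1/2}$. Let $\nu_l$ be $\chi$ times the surface measure of $H_l$. For $0<r\le1/16$, put

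$$
k=\Delta^N\chi,\qquad k_r(x)=r^{-N}k(x/r),\qquad\psi_l=k_r*\nu_l .
$$

We have $\chi\Delta g=\sum_la_{\pi(l)}|w_l|\nu_l$. Two integrations by parts give

$$
\Bigl\|\sum_la_{\pi(l)}|w_l|\psi_l\Bigr\|_{L^2}\le Cr^{-2}\|g\|_{C^0(B_1)}.\tag{A.1}
$$

*Diagonal terms.* On $B_{3/8}$ we have $\psi_l(x)=r^{-1}\bar k(\operatorname{dist}(x,H_l)/r)$, where $\bar k$ is the Radon transform of $k$. It is not identically zero, because $k$ is radial and nonzero. Hence $\|\psi_l\|_{L^2}^2\ge c/r$ whenever $H_l$ meets $B_{1/4}$.

With probability tending to $1$, at least $c_1L$ indices satisfy this condition and $|w_l|\ge\bar\beta/2$, while at most $c_1L/2$ indices satisfy $|a_l|\le c_1/4$. Then, for every $\pi$,

$$
\sum_la_{\pi(l)}^2|w_l|^2\|\psi_l\|_{L^2}^2\ge c_2L/r.\tag{A.2}
$$

*Off-diagonal terms.* For $l\ne l'$, let $\vartheta\in[0,\pi/2]$ be the angle between the lines spanned by $w_l$ and $w_{l'}$. Let $\xi_l^\perp$ be the component of a frequency $\xi$ orthogonal to $w_l$. The restrictions of $\chi$ to hyperplanes are uniformly smooth, so $|\hat\nu_l(\xi)|\le C(1+|\xi_l^\perp|)^{-2N-1}$. Also, $\max\{|\xi_l^\perp|,|\xi_{l'}^\perp|\}\ge\vartheta|\xi|/4$. Therefore

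$$
|\hat\nu_l(\xi)\hat\nu_{l'}(\xi)|\le C(1+\vartheta|\xi|)^{-N-1}(1+|\xi_l^\perp|)^{-N}.
$$

Furthermore,

$$
|\hat k(r\xi)|^2\le C\frac{\min\{1,r|\xi|\}^{N+1}}{(1+r|\xi|)^2},\qquad\frac{\min\{1,r|\xi|\}}{1+\vartheta|\xi|}\le\min\Bigl\{1,\frac r\vartheta\Bigr\}.
$$

We apply Plancherel's theorem and integrate separately along $w_l$ and its orthogonal complement. This gives

$$
|\langle\psi_l,\psi_{l'}\rangle|\le Cr^{-1}\min\{1,r/\vartheta\}^{N+1}.
$$

The inner product vanishes unless the $r$-neighborhoods of $H_l$ and $H_{l'}$ meet in $B_2$. Given $w_l$, $w_{l'}$ and $b_l$, this restricts $b_{l'}$ to an interval of length $C(r+\vartheta)$. The angle $\vartheta$ has density at most $C\vartheta^{N-2}$. Hence

$$
\mathbb E|\langle\psi_l,\psi_{l'}\rangle|\le\frac Cr\int_0^{\pi/2}\min\{1,r/\vartheta\}^{N+1}(r+\vartheta)\vartheta^{N-2}\,d\vartheta\le Cr^{N-1}.
$$

By Markov's inequality, $\sum_{l\ne l'}|\langle\psi_l,\psi_{l'}\rangle|\le CL^2r^{N-1}/\delta$ with probability at least $1-\delta/2$. This event does not depend on $\pi$.

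Take $r=(c_3\delta/L)^{1/N}$ with $c_3$ small. The coefficients $a_{\pi(l)}|w_l|$ are bounded, so the off-diagonal terms total at most $c_2L/(2r)$. By (A.1) and (A.2), for every $\pi$,

$$
\|g\|_{C^0(B_1)}\ge cr^2\sqrt{L/r}=c_\delta L^{\frac12-\frac3{2N}} .\qquad∎
$$

## References

[1] J. Bourgain, J. Lindenstrauss and V. Milman, Approximation of zonoids by zonotopes, *Acta Math.* 162 (1989).

[2] Y. Cai, Vocabulary for universal approximation: a linguistic perspective of mapping compositions, ICML 2024.

[3] Y. Cai, G. Chen and Z. Qiao, Neural networks trained by weight permutation are universal approximators, arXiv:2407.01033.

[4] C. Cuchiero, M. Larsson and J. Teichmann, Deep neural networks, generic universal interpolation, and controlled ODEs, *SIAM J. Math. Data Sci.* 2 (2020).

[5] D. Ferré, F. Giroire, F. Mallmann-Trenn and E. Natale, Structured vs. unstructured pruning: an exponential gap, arXiv:2603.02234.

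[6] A. Giannou, S. Rajput and D. Papailiopoulos, The expressive power of tuning only the normalization layers, COLT 2023.

[7] M. Kimura, K. Matsui and Y. Mizuno, Universal approximation property of ODENet and ResNet with a single activation function, arXiv preprint, October 2024.

[8] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, *Neural Networks* 6 (1993).

[9] E. Malach, G. Yehudai, S. Shalev-Shwartz and O. Shamir, Proving the lottery ticket hypothesis: pruning is all you need, ICML 2020.

[10] P. Marion, A. Fermanian, G. Biau and J.-P. Vert, Scaling ResNets in the large-depth regime, arXiv:2206.06929.

[11] E. Meyerson and R. Miikkulainen, Beyond shared hierarchies: deep multitask learning through soft layer ordering, ICLR 2018.

[12] A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma and D. Papailiopoulos, Optimal lottery tickets via SubsetSum: logarithmic over-parameterization is sufficient, NeurIPS 2020.

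[13] O. Press, N. A. Smith and O. Levy, Improving transformer models by reordering their sublayers, ACL 2020.

[14] Y. Qiu and R. Suda, Train-by-reconnect: decoupling locations of weights from their values, NeurIPS 2020.

[15] A. Veit, M. Wilber and S. Belongie, Residual networks behave like ensembles of relatively shallow networks, NeurIPS 2016.

[16] G. Yehudai and O. Shamir, On the power and limitations of random features for understanding neural networks, NeurIPS 2019.
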